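# The Variance of Extended Latin Hypercube Sampling for Volume Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of the volume of a subset of the $s$-dimensional unit cube, $s\ge2$, from an extended Latin hypercube sample of $N=n^s$ points. El Haddad, Fakhereddine, Lécot and Venkiteswaran bounded the variance by $CN^{-1-1/s}$ for lower sets with Lipschitz boundary functions; their $C$ exceeds $8s$ and grows quadratically with the Lipschitz constant. We remove the Lipschitz hypothesis. Every lower set admits $C=(3/16+3/(2n^{s-1}))s$, each fixed lower set admits $C=s/12+o(1)$, and $s/12$ is optimal. The order $N^{-1-1/s}$ persists whenever the number of boundary crossings along axis-parallel lines is square-integrable, and no smaller exponent of integrability suffices. If the boundary slopes also satisfy an irrationality condition, as they do for strictly convex bodies, we compute the limit of the normalized variance. For such sets of positive volume lying strictly inside the cube, the asymptotic variance is between $1/3$ and $3/5$ of that of simple stratified sampling, for every $s\ge2$.

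## 1 Introduction

The error of a randomized quadrature rule is usually measured by its variance. When two rules converge at the same order, the choice between them depends on the leading constant and on the class of integrands for which the order holds. We study both questions for a rule that combines two classical forms of stratification.

Let $I:=[0,1)$, let $\lambda_s$ be Lebesgue measure, and suppose that the volume of a measurable set $A\subset I^s$ is to be estimated from $N=n^s$ points. Plain Monte Carlo has variance $\lambda_s(A)(1-\lambda_s(A))/N$. Simple stratified sampling (SSS) [9] draws independently one uniform point $V_\ell$ in each subcube $\prod_i[(\ell_i-1)/n,\ell_i/n)$, $\ell\in\{1,\dots,n\}^s$, and returns

$$Y:=\frac1N\sum_\ell 1_A(V_\ell). \tag{1}$$

Its variance is $\mathscr O(N^{-1-1/s})$ when the boundary of $A$ is regular [4]. Latin hypercube sampling [13] instead divides each coordinate into $N$ strata. It filters out the additive part of the integrand [16], and its orthogonal array versions filter out low-order interactions [14, 17]. He [10] recently gave precise variance expansions for such designs; they require smooth integrands.

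El Haddad, Fakhereddine, Lécot and Venkiteswaran [5] proposed *extended Latin hypercube sampling* (ELHS), whose points $W_\ell$ have both stratification properties. In the plane it is essentially Kensler's correlated multi-jittered sampling [11], and it is related to Quenouille's unaligned systematic sampling [15]. The estimator is

$$Z:=\frac1N\sum_\ell 1_A(W_\ell). \tag{2}$$

Write $\hat u_i$ for the vector $u$ without its $i$th coordinate. Proposition 1 of [5] assumes that

$$A=\{u\in I^s: u_i<f_i(\hat u_i)\}\quad\text{for every } 1\le i\le s, \tag{3}$$

where the $f_i:\overline I^{s-1}\to\overline I$ are $k$-Lipschitz for the maximum norm, and concludes that

$$\mathrm{Var}(Z)\le\Big(\frac{k+2}4+2s(k+2)^2\Big)N^{-1-1/s}. \tag{4}$$

Experiments in [5] suggest that the order is exact and that the Lipschitz hypothesis can be weakened. Related work [3, 7] treats this type of design under the name of Sudoku sampling. In [3] the order $N^{-3/2}$ is proved for the simulation of Markov chains, and an advantage over SSS is observed numerically. To our knowledge, (4) has remained the best bound for ELHS in general dimension.

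A set satisfying (3) is a *lower set*: decreasing a coordinate of one of its points does not lead out of it. We show that this property alone gives a bound of the form (4), and we find the optimal asymptotic constant, which is $s/12$.

In Sect. 2 we prove the variance bounds, for lower sets and for a much larger class, together with a lower bound of the same order. In Sect. 3 we compute the limit of $N^{1+1/s}\mathrm{Var}(Z)$ under an irrationality condition and compare ELHS with SSS. We also show there that the constant $s/12$ and the exponent in our integrability hypothesis cannot be lowered.

## 2 Numerical Integration

Throughout, $s\ge2$, $n\ge2$ and $M:=n^{s-1}$. Limits are taken as $n\to\infty$ with $s$ and $A$ fixed. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and $\{z\}$ is the fractional part of $z$.

We recall the construction of [5]. Let $\sigma^1,\dots,\sigma^s$ be uniform random bijections $\{1,\dots,n\}^{s-1}\to\{1,\dots,M\}$ and let the $u^i_\ell$ be uniform on $I$, all independent. The coordinates of $W_\ell$ are

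$$W_\ell^i:=\frac{\ell_i-1+\widetilde W^i_\ell}{n},\qquad \widetilde W^i_\ell:=\frac{\sigma^i(\hat\ell_i)-1+u^i_\ell}{M}. \tag{5}$$

Each $\widetilde W_\ell$ is uniform on $I^s$, so $Z$ is unbiased. An *$i$-column* is a set of $n$ indices $\ell$ with the same $\hat\ell_i$; there are $M$ of them. We put

$$v_n:=N^{1+1/s}\,\mathrm{Var}(Z)=\frac1M\mathrm{Var}\Big(\sum_\ell1_A(W_\ell)\Big).$$

We measure the regularity of $A$ along lines. Fix $i$ and $x\in I^{s-1}$, and regard $1_A$ on the line $\hat u_i=x$ as a function of $t=u_i$. Suppose that it is almost everywhere equal to

$$\text{const}+\sum_{a=1}^m\varepsilon_a1_{t<t_a},\qquad 0<t_1<\dots<t_m<1,\quad\varepsilon_a=\pm1. \tag{6}$$

We then call the $t_a(x)$ *crossings* and set $m_i(x):=m$. Otherwise we set $m_i(x):=\infty$. Let

$$\mu(A):=\sum_{i=1}^s\|m_i\|^2 .$$

A lower set has $\mu(A)\le s$, and a convex set has $\mu(A)\le4s$.

We use the following classical facts, see [1, Chaps. 2–3, in particular Theorem 3.108] and [6, Chap. 5]. If the $m_i$ are integrable, then $A$ has finite perimeter in $(0,1)^s$. Let $\partial^*A$ be its reduced boundary in this open cube, with unit normal $\nu$.

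- Up to an $\mathscr H^{s-1}$-null set, $\partial^*A$ is a countable union of compact subsets of $C^1$ hypersurfaces, to which $\nu$ is normal.
- For almost every $x$, the crossings are exactly the points of $\partial^*A$ on the line $\hat u_i=x$, and $\nu_i\neq0$ at each of them.

The *slope* of the $a$th crossing is $c_a(x):=-\hat\nu_i/\nu_i\in\mathbf R^{s-1}$. For bounded Borel $\phi$, the area formula gives

$$\int_{I^{s-1}}\sum_a\phi(c_a(x))\,dx=\int_{\partial^*A\cap\{\nu_i\ne0\}}\phi(-\hat\nu_i/\nu_i)\,|\nu_i|\,d\mathscr H^{s-1}. \tag{7}$$

The implicit function theorem yields the following property.

**(D)** Up to a null set, $I^{s-1}$ is a countable disjoint union of measurable pieces. On each piece, $m_i$ and the $\varepsilon_a$ are constant, $t_a=\tau_a$ and $c_a=\nabla\tau_a$, where $\tau_a$ is of class $C^1$ on an open set containing the piece.

**Proposition 1.** *Let $A\subset I^s$ be measurable.*

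*(a) If $\mu(A)<\infty$, then*

$$\mathrm{Var}(Z)\le\Big(\frac38+\frac5{2M}\Big)\frac{\mu(A)}{N^{1+1/s}}.$$

*(b) If $A$ is a lower set, then*

$$\mathrm{Var}(Z)\le\Big(\frac3{16}+\frac3{2M}\Big)\frac{s}{N^{1+1/s}}\qquad\text{and}\qquad\limsup_{n\to\infty}N^{1+1/s}\,\mathrm{Var}(Z)\le\frac s{12}.$$

*(c) If $\mu(A)<\infty$ and $\nu$ has at least two nonzero components on a part of $\partial^*A$ of positive measure, then $\liminf_{n\to\infty} N^{1+1/s}\,\mathrm{Var}(Z)>0$.*

*Proof.* **Step 1: an exact formula.** This step only needs $A$ to be measurable. We apply in each subcube the ANOVA decomposition, used for Latin designs in [10, 14, 16]. Let

$$g_\ell(y):=1_A\Big(\frac{\ell_1-1+y_1}n,\dots,\frac{\ell_s-1+y_s}n\Big),\qquad y\in I^s.$$

Let $\Pi_i$ be integration over $y_i$ and $\Pi_w:=\prod_{i\in w}\Pi_i$. For $\alpha\subset\{1,\dots,s\}$ put $g_{\ell,\alpha}:=\prod_{i\in\alpha}(1-\Pi_i)\prod_{i\notin\alpha}\Pi_i\,g_\ell$. For an $i$-column $C$ define the functions of one variable

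$$h_C:=\sum_{\ell\in C}g_{\ell,\{i\}},\qquad\bar h_i:=\frac1M\sum_Ch_C .$$

Sums over $C$ always run over the $i$-columns. Let $P$ be the orthogonal projection that averages over the grid cubes of side $1/M$, in any number of variables. It commutes with the $\Pi_i$.

Put $\kappa:=M/(M-1)$ and $\rho:=-1/(M-1)$. Let $\mathbf J$ be the $N\times N$ matrix of ones, and let $\mathbf C_i(\ell,\ell')$ be $1$ if $\hat\ell_i=\hat\ell'_i$ and $0$ otherwise. The matrix

$$\Gamma_i:=\kappa(\mathbf C_i-\mathbf J/M)$$

is positive semidefinite by the Cauchy–Schwarz inequality. Its entries are $1$ within an $i$-column and $\rho$ elsewhere. For $\ell\ne\ell'$ and $\phi,\phi'\in L^2(I)$ with means $\bar\phi,\bar\phi'$, definition (5) gives

$$E[\phi(\widetilde W^i_\ell)\phi'(\widetilde W^i_{\ell'})]=\bar\phi\,\bar\phi'+\Gamma_i(\ell,\ell')\langle P\phi-\bar\phi,P\phi'-\bar\phi'\rangle .$$

The $s$ coordinates are independent. We multiply these identities over $i$ and pass from product functions to $L^2(I^s)$ by bilinearity and continuity. Components with different $\alpha$ are then uncorrelated, and

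$$v_n=\sum_{\alpha\ne\emptyset}\Big(\mathscr Q_\alpha(\Gamma_\alpha)+\frac1M\sum_\ell\|(1-P)g_{\ell,\alpha}\|^2\Big). \tag{8}$$

Here $\Gamma_\alpha$ is the entrywise product of the $\Gamma_i$, $i\in\alpha$, and

$$\mathscr Q_\alpha(\Gamma):=\frac1M\sum_{\ell,\ell'}\Gamma(\ell,\ell')\langle Pg_{\ell,\alpha},Pg_{\ell',\alpha}\rangle.$$

By the Schur product theorem, all terms of (8) are nonnegative. In particular

$$v_n\ge\mathscr Q_{\{i\}}(\Gamma_i)=\frac\kappa M\sum_C\|P(h_C-\bar h_i)\|^2. \tag{9}$$

For $i\ne j$, the entrywise product of $\mathbf C_i$ and $\mathbf C_j$ is the identity. Hence

$$\kappa^2\,\mathrm{Id}-\Gamma_{\{i,j\}}=\frac{\kappa^2}M\big(\mathbf C_j+\mathbf C_i-\mathbf J/M\big)\succeq0 .$$

Taking the entrywise product with the other $\Gamma$'s, which have unit diagonal, gives the first relation below. The second is checked entry by entry. For $|\alpha|\ge2$,

$$\Gamma_\alpha\preceq\kappa^2\,\mathrm{Id},\qquad\Gamma_\alpha-\mathrm{Id}=\rho^{|\alpha|}(\mathbf J-\mathrm{Id})+\kappa\rho^{|\alpha|-1}\sum_{i\in\alpha}(\mathbf C_i-\mathrm{Id}). \tag{10}$$

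**Step 2: reduction to crossings, and proof of (a).** From now on $\mu(A)<\infty$. Define

$$\mathscr L_i:=\frac1M\sum_C\|h_C-\bar h_i\|^2,\qquad\mathscr J:=\frac1M\sum_\ell\sum_{|\alpha|\ge2}\|g_{\ell,\alpha}\|^2 .$$

Let $\mathscr J_i$ be the part of $\mathscr J$ with $i\in\alpha$, so that $\mathscr J_i\le\mathscr J\le\frac12\sum_j\mathscr J_j$. For $\theta\in\mathbf R$ and $t\in I$ put

$$q(\theta):=\{\theta\}(1-\{\theta\}),\quad B(\theta):=\tfrac16-q(\theta),\quad\chi_\theta(t):=1_{t<\{\theta\}}-\{\theta\},\quad\omega(t):=\tfrac12-t .$$

The function $B$ is even, $1$-periodic and of mean zero, and $\omega=\int_0^1\chi_\theta\,d\theta$. Direct integration gives

$$\begin{gathered}K_0(\theta,\theta'):=\langle\chi_\theta,\chi_{\theta'}\rangle=\tfrac12\big(q(\theta)+q(\theta')-q(\theta-\theta')\big)\in[0,\tfrac14],\\ \langle\chi_\theta,\omega\rangle=\tfrac12q(\theta),\qquad\|\omega\|^2=\tfrac1{12},\qquad\langle\chi_\theta-\omega,\chi_{\theta'}-\omega\rangle=\tfrac12B(\theta-\theta').\end{gathered} \tag{11}$$

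If $x$ has coordinates $(\ell_j-1+y_j)/n$, $j\neq i$, then (6) gives, almost everywhere,

$$(1-\Pi_i)g_\ell(y)=\sum_{a:\ \lfloor nt_a(x)\rfloor=\ell_i-1}\varepsilon_a(x)\,\chi_{nt_a(x)}(y_i). \tag{12}$$

Since $\|\chi_\theta\|\le1/2$, the triangle inequality shows that

$$\frac1M\sum_\ell\|(1-\Pi_i)g_\ell\|^2\le\frac{\|m_i\|^2}4,\qquad\frac1M\sum_C\Big\|\sum_{\ell\in C}(1-\Pi_i)g_\ell\Big\|^2\le\frac{\|m_i\|^2}4 .$$

Orthogonal projections and centering can only decrease these sums. Therefore $\mathscr L_i$ and $\mathscr J_i$ are at most $\|m_i\|^2/4$, and so are $\mathscr Q_\alpha(\mathrm{Id})$ and $\mathscr Q_\alpha(\mathbf C_i)$ for $i\in\alpha$. Also $\mathscr Q_\alpha(\mathbf J)\le M\mathscr Q_\alpha(\mathbf C_i)$. By (10), the terms of (8) with $|\alpha|\ge2$ have a sum that is at most $\kappa^2\mathscr J$ and equals $\mathscr J+\mathscr O(1/M)$.

In the same way, $\|(1-P)\chi_\theta\|^2\le1/(4M)$ and Jensen's inequality give

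$$\frac1M\sum_\ell\|(1-P)g_{\ell,\{i\}}\|^2\le\frac{\|m_i\|^2}{4M},\qquad\frac1M\sum_C\|(1-P)h_C\|^2\le\frac{\|m_i\|^2}{4M}.$$

Using the equality in (9) for the terms with $|\alpha|=1$, we obtain

$$v_n\le\kappa^2\Big(\mathscr J+\sum_i\mathscr L_i\Big)+\frac{\mu(A)}{4M},\qquad v_n=\mathscr J+\sum_i\mathscr L_i+\mathscr O(1/M). \tag{13}$$

Now $\mathscr J+\sum_i\mathscr L_i\le\frac38\mu(A)$ and $\kappa^2\le1+6/M$. This proves (a).

**Step 3: the first bound in (b).** Fix $i$ and $w\subset\{1,\dots,s\}\setminus\{i\}$. Let $x$ and $U$ be independent and uniform on $I^{s-1}$, with coordinates indexed by $j\ne i$. Obtain $U'$ from $U$ by redrawing independently the coordinates in $w$. The points

$$\xi:=(\lfloor nx\rfloor+U)/n,\qquad\xi':=(\lfloor nx\rfloor+U')/n$$

are uniform on $I^{s-1}$ and lie in the same subcube of side $1/n$ as $x$. For bounded $F$ put

$$S^i_w[F]:=E\sum_{a,b}\varepsilon_a(\xi)\varepsilon_b(\xi')F\big(nt_a(\xi),nt_b(\xi')\big).$$

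We write $S^i_*$ when $w$ contains every $j\ne i$. Let

$$K(\theta,\theta'):=K_0(\theta,\theta')1_{\lfloor\theta\rfloor=\lfloor\theta'\rfloor}=\sum_{j\in\mathbf Z}\big(\min(\theta,\theta')-j\big)_+\big(j+1-\max(\theta,\theta')\big)_+ .$$

This kernel is uniformly continuous and vanishes for $|\theta-\theta'|\ge1$. From (12),

$$\begin{gathered}\frac1M\sum_\ell\|\Pi_w(1-\Pi_i)g_\ell\|^2=S^i_w[K],\qquad\mathscr J_i=S^i_\emptyset[K]-S^i_*[K],\\ \mathscr L_i=S^i_*[K_0]-\|\bar h_i\|^2,\qquad\bar h_i=E\sum_a\varepsilon_a(\xi)\chi_{nt_a(\xi)} .\end{gathered} \tag{14}$$

Let $A$ be a lower set. Each line has at most one crossing, with $\varepsilon_1=1$. For the proof of (b) only, we give every line without a crossing a fictitious one, with $t_1=0$, $\varepsilon_1=1$ and $c_1=0$. Property (D) remains valid, and so do (12) and (14), because $\chi_0=0$.

Put $\theta:=nt_1(\xi)$. Then $h_C$ is the conditional mean of $\chi_\theta$ given that $\xi$ lies in the subcube of $I^{s-1}$ corresponding to $C$. The sum defining $\mathscr L_i$ can only increase when $\bar h_i$ is replaced by another function. So Jensen's inequality and (11) give

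$$\mathscr L_i\le E\|\chi_\theta-\tfrac32\omega\|^2=\tfrac3{16}-\tfrac12Eq(\theta),\qquad\mathscr J_i\le Eq(\theta).$$

Hence $\mathscr J+\sum_i\mathscr L_i\le3s/16$, and the first bound in (b) follows from (13).

If we replace $\bar h_i$ by $\omega$ instead, the last identity of (11) gives $\mathscr L_i\le\frac12EB\big(nt_1(\xi)-nt_1(\xi')\big)$, with all coordinates redrawn. Together with (14), this yields

$$\mathscr L_i+\tfrac12\mathscr J_i\le\tfrac1{12}-\tfrac12S^i_*[G],\qquad G(\theta,\theta'):=q(\theta-\theta')+K(\theta,\theta')-q(\theta). \tag{15}$$

To finish (b), it suffices to show that $\liminf S^i_*[G]\ge0$. This is done in Steps 5 and 6.

**Step 4: linearization, and proof of (c).** Put $z_a:=nt_a(x)-c_a(x)\cdot\{nx\}$. We claim that for bounded, uniformly continuous $F$ and fixed $r\in\mathbf Z^{s-1}$,

$$S^i_w[F]=E\sum_{a,b}\varepsilon_a\varepsilon_bF\big(z_a+c_a\cdot(r+U),\,z_b+c_b\cdot(r+U')\big)+o(1), \tag{16}$$

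where $\varepsilon_a$ and $c_a$ are evaluated at $x$. The argument uses only (D) and $m_i\in L^2$. It applies equally to single sums such as $\bar h_i$, with a function taking values in a Hilbert space.

Let $\xi_r:=\xi+r/n$ and $\xi'_r:=\xi'+r/n$, both modulo $1$. This shift permutes the subcubes, so $(\xi_r,\xi'_r)$ has the law of $(\xi,\xi')$. For interior $x$ and large $n$, we have $n(\xi_r-x)=r+U-\{nx\}$, which is bounded, and similarly for $\xi'_r$.

For any measurable $D$ we have $E|1_D(\xi_r)-1_D(x)|\to0$, by approximating $1_D$ in $L^1$ with continuous functions. Thus, with probability tending to one, $x$, $\xi_r$ and $\xi'_r$ lie in the same piece of (D). On this event the numbers of crossings and their signs agree, and

$$nt_a(\xi_r)-z_a-c_a\cdot(r+U)=n\big(\tau_a(\xi_r)-\tau_a(x)-\nabla\tau_a(x)\cdot(\xi_r-x)\big).$$

The right-hand side tends to zero, and the same holds for $\xi'_r$. So the difference between the sum defining $S^i_w[F]$, evaluated at $(\xi_r,\xi_r')$, and the sum in (16) tends to zero in probability. This difference is bounded by a constant times $m_i(x)^2+m_i(\xi_r)^2+m_i(\xi'_r)^2$. Each of these three terms has the same integrable law for all $n$, so the difference is uniformly integrable. This proves (16).

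For $F=K$, the terms with $a\ne b$ in (16) tend to zero by dominated convergence, since $|z_a-z_b|\to\infty$. Take $r=0$, $\theta_a:=z_a+c_a\cdot U$ and $\theta_a':=z_a+c_a\cdot U'$, with $U,U'$ independent. Given $x$, the variables $\theta_a$ and $\theta_a'$ have the same law. By (14), $K\le K_0$ and (11),

$$\mathscr J_i=E\sum_a\big(q(\theta_a)-K(\theta_a,\theta_a')\big)+o(1)\ge\frac12E\sum_aq\big(c_a\cdot(U-U')\big)+o(1).$$

The last expectation does not depend on $n$. Under the hypothesis of (c), it is positive for some $i$, by (7). With (13), this proves (c).

**Step 5: an inequality for affine boundaries.** We need three facts.

(i) The function $\beta(y):=\int_0^yB=\frac13\{y\}(\{y\}-\frac12)(\{y\}-1)$ satisfies $|\beta|\le1/(36\sqrt3)<1/60$.

(ii) Let $U,U'$ be independent and uniform on $I^{s-1}$, and let $H$ be bounded and continuous on $[0,\infty)$, with $\int_0^yH\ge0$ for all $y>0$. Then $EH(|c\cdot(U-U')|)\ge0$ for every $c$. For $c=0$ this follows by continuity. For $c\ne0$, a sum of independent symmetric unimodal variables is symmetric unimodal, and its absolute value is a mixture of uniform variables on intervals $[0,y]$. These are the theorems of Wintner and Khintchine [2, Chap. 1].

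(iii) For $c\in\mathbf R^{s-1}$, let $\zeta$ be uniform on the closed subgroup of $\mathbf R/\mathbf Z$ generated by the components of $c$. If $\phi$ is continuous and $1$-periodic, with scalar or Hilbert space values, then

$$\frac1{R^{s-1}}\sum_{r\in\{1,\dots,R\}^{s-1}}\phi(z+c\cdot r)\longrightarrow E\phi(z+\zeta)\quad\text{uniformly in }z,\text{ as }R\to\infty. \tag{17}$$

This is immediate for $\phi(z)=e^{2\pi\mathrm ijz}$, $j\in\mathbf Z$, and follows in general by uniform approximation. If $c\notin\mathbf Q^{s-1}$, the subgroup is the whole circle, and we set $\delta:=0$. Otherwise it is $\delta\mathbf Z/\mathbf Z$, where $1/\delta$ is the least common denominator of the components of $c$.

Let $\zeta,U,U'$ be independent, $\theta:=z+\zeta+c\cdot U$ and $\theta':=z+\zeta+c\cdot U'$. We claim that for all $c$ and $z$,

$$EG(\theta,\theta')\ge0. \tag{18}$$

If $c=0$, then $G(\theta,\theta')=0$. Let $c\ne0$ and $d:=\theta-\theta'$. If $\delta>0$, some component of $c$ is a nonzero multiple of $\delta$, so $c\cdot U$ and $d$ are both uniform modulo $\delta$. Thus $\theta$ is uniform modulo $1$ in all cases, and

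$$EG(\theta,\theta')=E[K(\theta,\theta')-B(d)].$$

If $\delta=1$, then $EB(d)=0$ and (18) holds. There remains the case $0\le\delta\le1/2$.

Put $L:=(1-|d|)_+$. If $\delta=0$, the mean of $K(\theta,\theta')$ over $\zeta$ is $\int_0^Lt(L-t)\,dt=L^3/6$. If $\delta>0$, it is $\delta$ times the sum of $t(L-t)$ over the points of a translate of $\delta\mathbf Z$ that lie in $(0,L)$. These points cut $[0,L]$ into intervals of lengths $e_j\le\delta$. The mean is therefore at least the trapezoidal sum for this subdivision, which equals $(L^3-\sum_je_j^3)/6$. In both cases

$$E[K(\theta,\theta')\mid U,U']\ge(L^3-\delta^2L)/6 .$$

Since $EB(d/\delta)=0$ when $\delta>0$, we get $EG(\theta,\theta')\ge EH(|d|)$, where

$$H(t):=-B(t)+\tfrac16(1-t)_+^3-\tfrac16\delta^2(1-t)_++\delta^2B(t/\delta).$$

Here and below, terms containing a quotient by $\delta$ are omitted when $\delta=0$.

For $0\le t\le1/2$,

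$$H(t)=\frac t2-\frac{t^2}2-\frac{t^3}6+\frac{\delta^2t}6-\delta^2q(t/\delta).$$

If $t\le\delta$, then $\delta^2q(t/\delta)=\delta t-t^2\le t/2-t^2$, so $H(t)\ge t^2/2-t^3/6\ge0$. If $\delta\le t\le1/2$, then $\delta^2q(t/\delta)\le t^2/4$, so $H(t)\ge t(\frac12-\frac38-\frac1{24})\ge0$. Hence $\int_0^yH\ge0$ for $y\le1/2$.

For $y\ge1/2$, put $e:=(1-y)_+\le1/2$. By (i) and $\delta\le1/2$,

$$\int_0^yH=\frac{1-e^4}{24}-\frac{\delta^2(1-e^2)}{12}-\beta(y)+\delta^3\beta(y/\delta)\ge\frac{1+e^2-2e^4}{48}-\frac98\cdot\frac1{60}\ge\frac1{480}.$$

Now (ii) gives (18).

**Step 6: end of the proof of (b).** Define

$$\gamma_R(c):=\min_z\frac1{R^{s-1}}\sum_{r\in\{1,\dots,R\}^{s-1}}EG\big(z+c\cdot(r+U),\,z+c\cdot(r+U')\big).$$

These functions are continuous and uniformly bounded. By (17) and (18), $\liminf_{R\to\infty}\gamma_R(c)\ge0$ for every $c$.

Average (16) over $r\in\{1,\dots,R\}^{s-1}$. Since $z_1$ and $c_1$ are independent of $(U,U')$, we obtain $\liminf_nS^i_*[G]\ge E\gamma_R(c_1(x))$ for each $R$. Fatou's lemma then gives $\liminf_nS^i_*[G]\ge0$. By (13) and (15), $\limsup v_n\le s/12$. □

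The constant in the first bound of (b) is smaller than $s$ for every $n\ge2$, whereas the constant in (4) exceeds $8s$ and is unbounded in $k$. Asymptotically, the constant is divided by more than $24(k+2)^2$. The proof of (4) bounds each covariance in absolute value. Formula (8) keeps the cancellations within a column and between columns.

Part (c) shows that the order in (4) is exact for every set satisfying (3) with Lipschitz $f_i$ and $0<\lambda_s(A)<1$. Indeed, $\nabla f_i=c_1$ almost everywhere on $\{0<f_i<1\}$, and $\nabla f_i=0$ almost everywhere outside this set. If the hypothesis of (c) failed, all the $f_i$ would be constant by (7), and $A$ would be empty or equal to $I^s$.

## 3 Comparison with Stratified Sampling

The sequence $v_n$ can oscillate when parts of the boundary line up with the grid or with each other. A similar effect is familiar in systematic sampling, as is the constant $1/12$ attached to a jump [12]. We call a set $A$ with $\mu(A)<\infty$ *nonresonant* if, for every $i$ and almost every $x$,

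$$c_a(x)\notin\mathbf Q^{s-1}\ \text{ for all }a,\qquad c_a(x)-c_b(x)\notin\mathbf Q^{s-1}\ \text{ for all }a\ne b .$$

The intersection of $I^s$ with a strictly convex body is nonresonant. Its crossings lie on the graphs of a strictly convex and a strictly concave function. The two gradients and their difference are injective where they exist, so they are rational at only countably many points.

Let $T_1,\dots,T_s$ be independent with density $(1-|t|)_+$, the law of the difference of two independent uniform variables on $I$. For $\nu\in\mathbf R^s$ with $\nu_i\ne0$, put $d_i:=\sum_{j\ne i}\nu_jT_j/\nu_i$. Define

$$\Phi(\nu):=\tfrac12E|\nu\cdot T|,\qquad\Psi(\nu):=\Phi(\nu)-\sum_{i:\,\nu_i\ne0}|\nu_i|\,E\psi(d_i),\qquad\psi(t):=\tfrac16(1-|t|)_+^3-\tfrac12B(t).$$

Finally, let $\Delta_i(x):=\sum_a\varepsilon_a(x)\in\{-1,0,1\}$. This is the difference between the values of (6) at the two ends of the line. Its variance is taken for $x$ uniform on $I^{s-1}$.

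**Proposition 2.** *If $\mu(A)<\infty$ and $A$ is nonresonant, then*

$$\lim_{n\to\infty}N^{1+1/s}\,\mathrm{Var}(Z)=\int_{\partial^*A}\Psi(\nu)\,d\mathscr H^{s-1}+\frac1{12}\sum_{i=1}^s\mathrm{Var}(\Delta_i), \tag{19}$$

$$\lim_{n\to\infty}N^{1+1/s}\,\mathrm{Var}(Y)=\int_{\partial^*A}\Phi(\nu)\,d\mathscr H^{s-1}. \tag{20}$$

*Proof.* We evaluate the quantities in (14) by the following procedure. Average (16) over $r\in\{1,\dots,R\}^{s-1}$, let $n\to\infty$, and then let $R\to\infty$. By nonresonance and (17), the average of a continuous $1$-periodic function of $z_a+c_a\cdot r$ tends to its mean over a period. The same holds for a function of $z_a-z_b+(c_a-c_b)\cdot r$ with $a\ne b$. The convergence is uniform in the $z_a$, hence in $n$. The sums are dominated by a multiple of $m_i(x)^2$, so each such function may be replaced by its mean in the limit.

For $F=K$, only the terms $a=b$ remain, and $\int_0^1K(z,z+d)\,dz=\frac16(1-|d|)_+^3$. With (7), we get

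$$S^i_w[K]\to\int_{\partial^*A\cap\{\nu_i\ne0\}}\frac{|\nu_i|}6\,E\Big(1-\Big|\sum_{j\in w}\frac{\nu_j}{\nu_i}T_j\Big|\Big)_+^3\,d\mathscr H^{s-1}. \tag{21}$$

The decomposition $1-\Pi_{\{1,\dots,s\}}=\sum_i\Pi_{\{j>i\}}(1-\Pi_i)$ is orthogonal, so

$$N^{1+1/s}\,\mathrm{Var}(Y)=\sum_iS^i_{\{j>i\}}[K]. \tag{22}$$

Since $E|z+T_i|-|z|=\frac13(1-|z|)_+^3$, the integrand of (21) for $w=\{j>i\}$ equals

$$\tfrac12E\Big|\sum_{j\ge i}\nu_jT_j\Big|-\tfrac12E\Big|\sum_{j>i}\nu_jT_j\Big| .$$

This expression vanishes when $\nu_i=0$, and its sum over $i$ is $\Phi(\nu)$. This proves (20).

For $F=K_0$, we treat the three terms in (11) separately. For $a\ne b$, the kernel is replaced by $\frac12(\frac16+\frac16-\frac16)=\frac1{12}$. For $a=b$, it is replaced by $\frac1{12}+\frac12B(c_a\cdot\hat T_i)$, with $T$ independent of $x$. The map $\theta\mapsto\chi_\theta$ is continuous and periodic with values in $L^2(I)$, and its mean is $\omega$. Thus $\bar h_i\to E[\Delta_i]\,\omega$, and (14) gives

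$$\mathscr L_i\to\frac1{12}\mathrm{Var}(\Delta_i)+\frac12E\sum_aB\big(c_a(x)\cdot\hat T_i\big). \tag{23}$$

Lastly, $\mathscr J=N^{1+1/s}\mathrm{Var}(Y)-\sum_iS^i_*[K]$. Inserting (20), (21) and (23) into (13), and applying (7) to (23), we obtain (19). □

A surface integral of the type (20) was found by Gács and Szász [8] for independently displaced lattice points in large convex sets. The new statement is (19), which accounts for the dependence between the points. The two limits can be compared uniformly in the dimension.

**Proposition 3.** *For every $\nu\in\mathbf R^s$,*

$$\tfrac13\Phi(\nu)\le\Psi(\nu)\le\tfrac35\Phi(\nu).$$

*Consequently, if $A$ satisfies the hypotheses of Proposition 2, has positive volume, and has its closure in $(0,1)^s$, then*

$$\frac13\le\lim_{n\to\infty}\frac{\mathrm{Var}(Z)}{\mathrm{Var}(Y)}\le\frac35 .$$

*Proof.* We have $|\nu\cdot T|=\sum_{i:\,\nu_i\ne0}|\nu_i|\,T_i\,\mathrm{sgn}(T_i+d_i)$. Integrating the $i$th term over $T_i$ first gives

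$$\Phi(\nu)=\sum_{i:\,\nu_i\ne0}|\nu_i|\,E\varphi(d_i),\qquad\varphi(t):=\int_{\min(|t|,1)}^1y(1-y)\,dy .$$

On $[0,1]$ we have $\varphi(t)=\frac16-\frac{t^2}2+\frac{t^3}3$ and $\psi(t)=\frac1{12}-\frac{t^3}6$. The function $\varphi$ decreases there and has integral $1/12$. So for $0<y\le1$,

$$\int_0^y\varphi\ge\frac y{12},\qquad0\le\int_0^y\Big(\psi-\frac\varphi2\Big)=\frac{y^3(1-y)}{12}\le\frac4{27}\cdot\frac y{12}.$$

For $y\ge1$,

$$\int_0^y\varphi=\frac1{12},\qquad\Big|\int_0^y\Big(\psi-\frac\varphi2\Big)\Big|=\frac{|\beta(y)|}2\le\frac1{120}.$$

Hence $\frac25\int_0^y\varphi\le\int_0^y\psi\le\frac23\int_0^y\varphi$ for all $y>0$. Fact (ii) of Step 5 gives $\frac25E\varphi(d_i)\le E\psi(d_i)\le\frac23E\varphi(d_i)$, and the first assertion follows.

For the second, all the $\Delta_i$ vanish. The limit (20) is positive, because $A$ has positive perimeter and $\Phi>0$ on the unit sphere. □

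As an example, take the test set $Q=\{u\in I^s:\|u\|_2<1\}$ of [5], which violates the Lipschitz hypothesis. It is a nonresonant lower set, so $N^{1+1/s}\mathrm{Var}(Z)$ converges to a limit in $(0,s/12]$. This proves the orders observed for ELHS in [5, Table 1]. For $s=2$, the $\Delta_i$ are almost everywhere constant, so the ratio bounds of Proposition 3 hold for $Q$ as well.

For a set that touches the faces of the cube, the last term of (19) can reverse the comparison. Let $s=2$ and $A=\{u_1+\gamma u_2<\eta\}$, with $\gamma>1$ irrational and $0<\eta<1$. This set satisfies (3). The integrals in (19) and (20) are $(\eta/\gamma)\Psi(1,\gamma)$ and $(\eta/\gamma)\Phi(1,\gamma)$, and $\Delta_1,\Delta_2$ are Bernoulli variables with means $\eta/\gamma$ and $\eta$. One finds $\Phi(1,1)=7/30$ and $\Psi(1,1)=1/10$. So the limiting ratio of the variances tends to $8/7$ as $\gamma\to1$ and $\eta\to0$.

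We now turn to the optimality of Proposition 1.

**Proposition 4.** *Let $s\ge2$.*

*(a) With suprema over the measurable lower sets,*

$$\sup_A\limsup_{n\to\infty}N^{1+1/s}\,\mathrm{Var}(Z)=\frac s{12},\qquad\sup_A\limsup_{n\to\infty}N^{1+1/s}\,\mathrm{Var}(Y)=\frac s4 .$$

*The first supremum is unchanged if it is restricted to the sets satisfying (3) with Lipschitz $f_i$.*

*(b) There is a $1$-Lipschitz function $f$ such that $A=\{u\in I^s:u_2<f(u_1)\}$ has $m_i\in L^p$ for all $i$ and all $1\le p<2$, while $\limsup_{n\to\infty} N^{1+1/s}\,\mathrm{Var}(Z)=\infty$.*

*Proof.* (a) The upper bounds follow from Proposition 1 for $Z$, and from (22) with $K\le1/4$ for $Y$. For irrational $\eta\in(0,1/s)$, let

$$A_\eta:=\Big\{u\in I^s:\ u_i+\eta\sum_{j\ne i}u_j<1\ \text{ for all }i\Big\}.$$

This set satisfies (3), each $f_i$ being the positive part of a minimum of affine functions. Every slope has a component $-\eta$ or $-1/\eta$, so $A_\eta$ is nonresonant. Each line has at most one crossing, and for $x\in(0,1-s\eta)^{s-1}$ there is one, with slope $-(\eta,\dots,\eta)$. The last term of (23) therefore tends to $B(0)/2=1/12$ as $\eta\to0$. Since $\lim v_n\ge\sum_i\lim\mathscr L_i$ by (13), the first supremum is $s/12$.

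For $A=[0,t)^s$ with $t\in(0,1)$ irrational, (22) gives $N^{1+1/s}\mathrm{Var}(Y)=st^{s-1}q(nt)+o(1)$. The upper limit is $st^{s-1}/4$, which tends to $s/4$ as $t\to1$.

(b) For $j\ge1$, put $n_j:=4^{2^j}$ and $p_j:=j\sqrt{n_j}$. The intervals $D_j:=[p_j/n_j,2p_j/n_j)$ are disjoint and contained in $[0,1/2)$. Let $f(t):=\mathrm{dist}(t,n_j^{-1}\mathbf Z)$ on $D_j$, and $f:=0$ elsewhere. Then $f$ is $1$-Lipschitz, $m_i\le1$ for $i\ge2$, and

$$m_1\le\sum_j2p_j1_{u_2<1/n_j}.$$

Hence $\|m_1\|_{L^p}\le\sum_j2j\,n_j^{1/2-1/p}<\infty$ for $1\le p<2$.

Take $n=n_j$ and a $1$-column $C$ with $\ell_2=1$. Up to an additive constant,

$$h_C(t)=\sum_{r=0}^{n-1}\min\Big(1,\,nf\Big(\frac{r+t}n\Big)\Big).$$

We split this sum according to the disjoint supports $D_l$.

- The interval $D_j$ contributes $p_j\min(t,1-t)$.
- The intervals $D_l$ with $l<j$ contribute a function of total variation at most $\sum_{l<j}2p_l=o(p_j)$.
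- The intervals $D_l$ with $l>j$ contribute a function with values between $0$ and $n^2/n_{j+1}=1$.

The variance of $\min(t,1-t)$ on $I$ is $1/48$. Therefore $\|Ph_C\|^2\sim p_j^2/48=j^2n/48$ as $j\to\infty$.

There are $n^{s-2}$ such columns, all with the same $h_C$. Pair them with the $n^{s-2}$ columns $C'$ having $\ell_2=n$, for which $h_{C'}=0$. Each pair contributes at least $\frac12\|Ph_C\|^2$ to the sum in (9). Thus

$$v_{n_j}\ge\frac{\|Ph_C\|^2}{2n_j}\sim\frac{j^2}{96}\to\infty.\qquad\square$$

The boundary of the set in (b) meets only $\mathscr O(n^{s-1})$ subcubes, so SSS keeps the order $N^{-1-1/s}$ there. For ELHS, the order in (4) comes from the bound that (3) places on the number of crossings in every direction. A Lipschitz graph in a single direction does not guarantee it.

## 4 Conclusion

The variance bound of [5] holds for all lower sets, with no Lipschitz condition, and its optimal asymptotic constant is $s/12$. This is one third of the corresponding constant for SSS. The order $N^{-1-1/s}$ extends to all sets with square-integrable crossing numbers, and it can fail under any smaller exponent of integrability.

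For nonresonant sets in this class, the normalized variance has the explicit limit (19). When such a set has positive volume and lies strictly inside the cube, ELHS asymptotically removes between two fifths and two thirds of the variance of SSS. When the set touches the faces, ELHS can be the worse of the two methods.

Some questions remain open. The constant $s/12$ concerns a fixed set. If the lower set may depend on $n$, our results only place the best asymptotic constant between $s/12$ and $3s/16$. We do not claim that the ratios $1/3$ and $3/5$ are optimal. It would also be useful to carry formula (19) over to the simulation schemes of [3, 5], where the set changes with $N$ and with the time step.

## References

1. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
2. Dharmadhikari, S., Joag-Dev, K.: Unimodality, Convexity, and Applications. Academic Press, Boston (1988)
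3. El Haddad, R., El Maalouf, J., Lécot, C., L'Ecuyer, P.: Sudoku Latin square sampling for Markov chain simulation. In: Tuffin, B., L'Ecuyer, P. (eds.) Monte Carlo and Quasi-Monte Carlo Methods 2018. Springer, Cham (2020)
4. El Haddad, R., Fakhereddine, R., Lécot, C.: Stratified Monte Carlo integration. In: Sabelfeld, K.K., Dimov, I. (eds.) Monte Carlo Methods and Applications, pp. 105–113. De Gruyter, Berlin (2013)
5. El Haddad, R., Fakhereddine, R., Lécot, C., Venkiteswaran, G.: Extended Latin hypercube sampling for integration and simulation. In: Dick, J., et al. (eds.) Monte Carlo and Quasi-Monte Carlo Methods 2012. Springer, Berlin/Heidelberg (2013)
6. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
7. Fakhereddine, R.: Méthodes de Monte Carlo stratifiées pour l'intégration et la simulation numériques. Ph.D. thesis, Université de Grenoble (2013)
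8. Gács, P., Szász, D.: On a problem of Cox concerning point processes in $R^k$ of "controlled variability". Ann. Probab. **3**, 597–607 (1975)
9. Haber, S.: A modified Monte-Carlo quadrature. Math. Comp. **20**, 361–368 (1966)
10. He, X.: Dimension-specific numerical integration variance for general orthogonal array-based designs. Preprint, arXiv:2612.41809
11. Kensler, A.: Correlated multi-jittered sampling. Pixar Technical Memo 13-01 (2013)
12. Matheron, G.: The Theory of Regionalized Variables and Its Applications. École des Mines de Paris, Fontainebleau (1971)
13. McKay, M.D., Beckman, R.J., Conover, W.J.: A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. Technometrics **21**, 239–245 (1979)
14. Owen, A.B.: Lattice sampling revisited: Monte Carlo variance of means over randomized orthogonal arrays. Ann. Statist. **22**, 930–945 (1994)
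15. Quenouille, M.H.: Problems in plane sampling. Ann. Math. Statist. **20**, 355–375 (1949)
16. Stein, M.: Large sample properties of simulations using Latin hypercube sampling. Technometrics **29**, 143–151 (1987)
17. Tang, B.: Orthogonal array-based Latin hypercubes. J. Amer. Statist. Assoc. **88**, 1392–1397 (1993)
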